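# The Critical Gradient-Penalty Weight of Wasserstein GANs on Well-Conditioned Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Wasserstein GANs with a gradient penalty (WGAN-GP) and ask how large the penalty weight $\lambda$ must be for the optimal discriminator to return the Wasserstein-1 distance $W_1$ in $n$ dimensions. We work with population losses and unrestricted discriminators. Suppose that the generator and data distributions have smooth, strongly convex potentials with dimension-free bounds, and means of size $O(\sqrt n)$. We prove that there is a sharp threshold at $\log\lambda=B$, where $B$ is the largest Kullback-Leibler divergence between a distribution on the optimal transport path and the distribution on which the penalty is sampled. If $\log\lambda\ge B+Cn^{2/3}$, the loss equals $W_1+O(\sqrt{\log n})$. If $\log\lambda\le B-\varepsilon n$ and $n$ is large, it exceeds $W_1$ by at least $c\varepsilon^4\sqrt n$. The result covers one-sided and two-sided penalties, and a class of sampling distributions that includes that of WGAN-GP. When the coordinates are also independent and identically distributed, we determine the limiting loss at all but countably many exponential growth rates of $\lambda$. It is the length of an entropy-constrained Wasserstein geodesic. Finally, we consider possibly singular distributions that satisfy Talagrand's inequality, have equal total variance, and are close relative to their spread. For these, WGAN-GP overestimates $W_1$ by at least ten percent unless $\lambda n$ is exponential in $W_1^2$.

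**Keywords:** Generative adversarial networks, Gradient penalty, Optimal transport, Concentration of measure, Sharp threshold.

## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) fits a generator distribution $p_g$ to a data distribution $p_d$ with the help of a discriminator $D$. In the Wasserstein GAN (Arjovsky et al., 2017), $D$ ranges over 1-Lipschitz functions, and its optimal payoff is $W_1(p_g,p_d)$. In practice, the constraint is usually replaced by a penalty on $\|\nabla D\|$, with weight $\lambda$, evaluated on samples from a *penalty distribution* $\sigma$. The justification for this replacement is that a sufficiently large $\lambda$ should restore the constraint. This paper determines how large is sufficient.

**Gradient penalties:** Gulrajani et al. (2017) sample the penalty on segments that join independent real and generated points, and set $\lambda=10$. Petzka et al. (2018) advocate a one-sided version. They point out, as do Gemici et al. (2018), that the optimality condition behind the penalty concerns optimally coupled points rather than independent ones. Asokan and Seelamantula (2023) study such losses through their Euler-Lagrange equations. They solve the equation for a quadratic penalty with uniform weight. For a penalty centered at one and sampled on a mixture of $p_g$ and $p_d$, they reach a nonlinear equation, which they leave unsolved (their Appendix F). That variational problem is our starting point.

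**What the penalized loss computes:** Experiments indicate that WGAN-GP estimates $W_1$ poorly (Mallasto et al., 2019; Stanczuk et al., 2021; Korotin et al., 2022). Experiments cannot easily separate the effect of the penalty from that of finite samples, finite networks and incomplete training. The closest theoretical work is that of Milne and Nachman (2022). For bounded densities on a bounded convex domain, they identify the one-sided loss with a congested transport cost, and show that it exceeds $W_1$ by at least a constant times $W_1^2/\lambda$. This bound is compatible with a moderate weight being adequate. They leave convergence as $\lambda\to\infty$ open.

**Related ideas in high dimensions:** Chatterjee and Diaconis (2018) showed that importance sampling needs about $e^{\mathrm{KL}}$ samples when the log-likelihood ratio concentrates. Our threshold is an analogous law for a path of distributions, and our upper bound uses the same truncation of a likelihood ratio. Our lower bounds use the conditioning argument of Marton (1986). The observation that high-dimensional interpolates at different times occupy different regions has been used to explain noise-blind generative models (Kadkhodaie et al., 2026; Helbling et al., 2026).

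### 1.1 Our Contributions

Our main result (Theorem 2) concerns well-conditioned log-concave $p_g$ and $p_d$, with arbitrary dependence between coordinates, and regular penalty distributions (Assumptions 1 and 2). Let $(\gamma_s)_{0\le s\le1}$ be the displacement interpolation from $p_g$ to $p_d$, and define the *barrier*

$$B=\sup_{0\le s\le1}\mathrm{KL}(\gamma_s\|\sigma). \tag{1}$$

We show that the weight needed to recover $W_1$ up to $o(\sqrt n)$ is $e^{B+o(n)}$. The theorem applies both to the original WGAN-GP and to the mixture penalty of Asokan and Seelamantula (2023). The main difficulty is to rule out transport paths that stay close to $\gamma_s$ but are much less congested. We do so through a dimension-free continuity estimate for the entropy at $\gamma_s$.

For independent, identically distributed coordinates, we also find what WGAN-GP computes below the threshold (Theorem 1). As an example, two standard Gaussians at distance $\theta\sqrt n$ have a loss of at least $(2-\sqrt2-\theta-o(1))\sqrt n$ for every subexponential weight, however small the fixed number $\theta>0$ is.

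Theorem 3 removes log-concavity and densities from the lower bound. It requires Talagrand's inequality, equal total variances, and a distance of at most one tenth of the spread. Corollary 2 shows that pairing samples within a minibatch of subexponential size cannot lower the exponent.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $W_2$ for the quadratic Wasserstein distance, and $h(q)=-\int q\log q$ for the entropy. Distributions have finite second moments, and are identified with their densities when these exist. An inequality such as $q\le Qp$ is an inequality between measures. We use the following known results.

**Concentration:** Call $p$ *concentrated* if it satisfies Talagrand's inequality $W_2^2(q,p)\le2\,\mathrm{KL}(q\|p)$ for all $q$. The standard Gaussian is concentrated (Talagrand, 1996). The property passes to products and 1-Lipschitz images, and implies $\mathrm{Cov}(p)\preceq I$. It gives

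$$q\le Qp\quad\Longrightarrow\quad W_2(q,p)\le\sqrt{2\log Q}. \tag{2}$$

If $p=e^{-U}$ with $\nabla^2U\succeq\kappa I$, then $p$ is a $\kappa^{-1/2}$-Lipschitz image of the standard Gaussian (Caffarelli, 2000). It is therefore concentrated when $\kappa\ge1$, and it inherits the Gaussian Poincaré inequalities (Pisier, 1986):

$$\mathrm{Var}_p f\le\kappa^{-1}\mathbb E_p\|\nabla f\|^2,\qquad \mathbb E_p|f-\mathbb E_pf|\le2\kappa^{-1/2}\,\mathbb E_p\|\nabla f\|. \tag{3}$$

**Displacement interpolation:** The $W_2$-optimal coupling of two densities $q,q'$ is $(X,T(X))$, where the Brenier map $T=\nabla\varphi$ is the gradient of a convex function. The laws $q_u$ of $X_u=(1-u)X+uT(X)$ form a $W_2$-geodesic. They have densities, and (McCann, 1997)

$$q_u(X_u)\le\max\{q(X),q'(T(X))\}\ \text{ a.s.},\qquad h(q_u)\ge\min\{h(q),h(q')\}. \tag{4}$$

The entropy is concave along the geodesic, which yields, for smooth positive $q$ (Otto and Villani, 2000),

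$$h(q')\le h(q)+W_2(q,q')\,\big(\mathbb E_q\|\nabla\log q\|^2\big)^{1/2}. \tag{5}$$

**Brenier maps of log-concave densities:** If the Hessians of $-\log q$ and $-\log q'$ lie between $I$ and $KI$, then (Caffarelli, 2000)

$$K^{-1/2}I\preceq\nabla T\preceq K^{1/2}I. \tag{6}$$

Let $\Lambda(x)\in\mathbb R^n$ list the logarithms of the eigenvalues of $\nabla T(x)$. For log-concave $q,q'$ and Lipschitz $f$, Klartag and Kolesnikov (2015) proved that $\mathrm{Var}\,f(\Lambda(X))\le4\,\mathbb E\|\nabla f(\Lambda(X))\|^2$. The choice $f(y)=\sum_i\log(1-s+se^{y_i})$ gives

$$\mathrm{Var}\,\log\det\big((1-s)I+s\nabla T(X)\big)\le4n,\qquad 0\le s\le 1. \tag{7}$$

**Decomposition of flows:** The *traffic measure* of a random rectifiable curve assigns to each set the expected length of the curve within that set. Let $j$ be a finite vector measure on $\mathbb R^n$ with $\mathrm{div}\,j=p_g-p_d$. Then there is a random rectifiable curve whose initial point has law $p_g$, whose final point has law $p_d$, and whose traffic measure is at most the total variation measure $|j|$. This is Theorem C of Smirnov (1994), with constant curves added for the mass common to $p_g$ and $p_d$.

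## 3 Gradient-penalized Wasserstein GANs

Let $n\ge2$ and $\lambda\ge1$. Discriminators are $C^1$ functions on $\mathbb R^n$ with bounded gradient. The optimal loss is

$$V_\lambda=\sup_D\Big\{\mathbb E_{p_d}D-\mathbb E_{p_g}D-\lambda\,\mathbb E_\sigma\big(\|\nabla D\|-1\big)_+^2\Big\}. \tag{8}$$

Since 1-Lipschitz functions incur no penalty, $V_\lambda\ge W_1$. Distances written without arguments are between $p_g$ and $p_d$.

For independent $X\sim p_g$ and $Y\sim p_d$, let $\rho_t$ be the law of $(1-t)X+tY$. WGAN-GP draws the interpolation time $\tau$ uniformly, so its penalty distribution is

$$\sigma_{\rm GP}=\int_0^1\rho_t\,\mathrm dt.$$

The following lemma lets us treat the two usual penalties together. It carries out a convexification suggested by Milne and Nachman (2022).

**Lemma 1. *Two-sided penalty:*** *Replacing $(\|\nabla D\|-1)_+^2$ by $(\|\nabla D\|-1)^2$ in Equation (8) does not change $V_\lambda$.*

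The proof is given in Appendix A.1.

### 3.1 From Discriminators to Chains of Samples

The Euler-Lagrange equation of (8) says that the flow $2\lambda\sigma(\|\nabla D\|-1)_+\nabla D/\|\nabla D\|$ has divergence $p_g-p_d$. We work with such flows directly, using the duality of Milne and Nachman (2022) in a form that allows singular measures and unbounded supports.

**Lemma 2. *Traffic formulation:*** *For a measure $m=w\sigma$ with $w\ge0$, let $\mathcal C(m)=\int\big(w+\frac{w^2}{4\lambda}\big)\mathrm d\sigma$.*

*(a) If $\mathbb E_{p_d}D-\mathbb E_{p_g}D\le\int\|\nabla D\|\,\mathrm dm$ for every discriminator $D$, then $V_\lambda\le\mathcal C(m)$.*

*(b) If $V_\lambda<\infty$, some random curve from $p_g$ to $p_d$ has a traffic measure $m=w\sigma$ with $\mathcal C(m)\le V_\lambda$.*

The proof is given in Appendix A.2. Part (b) controls only averages over curves. The next lemma turns these averages into bounds that hold at every step. The price is a polynomial reweighting of the endpoints, which is negligible for concentrated distributions.

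**Lemma 3. *Chain extraction:*** *Let $p_g,p_d,\sigma$ be arbitrary, and suppose that $V_\lambda\le\bar V$ with $0<\bar V<\infty$. Set $Q=2(\bar V+3)^2$ and $M=16\lambda(\bar V+3)^4$. There are an integer $0\le J\le\bar V+2$ and random points $Z_0,\dots,Z_{J+1}$ such that $\|Z_{i+1}-Z_i\|\le1$ almost surely, and*

$$\mathrm{law}(Z_0)\le Qp_g,\qquad \mathrm{law}(Z_{J+1})\le Qp_d,\qquad \mathrm{law}(Z_i)\le M\sigma\quad(1\le i\le J).$$

*Proof.* Take the curve of Lemma 2(b). Its expected length is at most $\bar V$, and $\int w^2\mathrm d\sigma\le4\lambda\bar V$. Draw $u$ uniformly from $[0,1]$, and mark the points of the curve at arc lengths $u,u+1,\dots$. The expected number of marks in a set $A$ is $m(A)$.

By Markov's inequality, the length is at most $\bar V+1$ with probability at least $1/(\bar V+1)$. Put $H=8\lambda\bar V(\bar V+1)$. The probability that some mark lies in $\{w>H\}$ is at most

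$$m\{w>H\}\le\frac{4\lambda\bar V}{H}=\frac1{2(\bar V+1)}.$$

Hence, with probability at least $1/(2(\bar V+1))$, there are at most $\bar V+2$ marks and all of them lie in $\{w\le H\}$. Within this event, fix the most likely number $J$ of marks. The resulting event has probability at least $1/Q$.

Condition on it, and list the initial point, the marks and the final point in order. The endpoint bounds are immediate. Each mark has law at most $Q\,w\mathbf 1_{\{w\le H\}}\sigma\le M\sigma$. □

### 3.2 From Chains of Distributions to Upper Bounds

The converse direction needs regularity. From here on, $c$ and $C$ denote positive constants that depend only on the number $K\ge1$ in the following assumptions.

**Assumption 1 (Well-conditioned log-concave distributions).** *We have $p_g=e^{-U_g}$ and $p_d=e^{-U_d}$, where $U_g,U_d$ are $C^2$ with Hessians between $I$ and $KI$. Both means have norm at most $K\sqrt n$.*

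**Assumption 2 (Regular penalty distribution).** *The density $\sigma$ is positive and locally Lipschitz, and*

$$\|\nabla\log\sigma(x)\|\le K(\sqrt n+\|x\|),\qquad \int\frac{p_g^2+p_d^2}{\sigma}\le Kn.$$

**Lemma 4. *Regularity of the interpolates:*** *Under Assumption 1, in every dimension $n\ge1$ and for all $t\in[0,1]$,*

$$\|\nabla\log\rho_t(x)\|\le C(\sqrt n+\|x\|),\qquad |\partial_t\log\rho_t(x)|\le C(n+\|x\|^2),\qquad \sigma_{\rm GP}(x)\ge\frac{c\,\rho_t(x)}{n+\|x\|^2}.$$

*After enlarging $K$ by a dimension-free amount, Assumption 2 holds for $\sigma_{\rm GP}$ and for each mixture of $p_g$ and $p_d$ with fixed positive weights.*

The proof is given in Appendix A.3.

**Lemma 5. *Linking:*** *Let Assumptions 1 and 2 hold. Let $q_0=p_g,q_1,\dots,q_J=p_d$ be densities, and let $X_i\sim q_i$ be such that each pair $(X_i,X_{i+1})$ is $W_2$-optimal. Suppose that, on an event $G$ of probability at least $1/2$, the following hold for all $i$:*

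$$\|X_i\|\le R\sqrt n,\qquad \|X_{i+1}-X_i\|\le\eta\sqrt n,\qquad \sum_i\|X_{i+1}-X_i\|\le L,\qquad q_i(X_i)\le e^\beta\sigma(X_i).$$

*Then, with $\beta'=\beta+K(1+R)\eta n$,*

$$V_\lambda\le L+8+\lambda^{-1}\big(JL\eta\sqrt n\,e^{\beta'}+16Kn\big).$$

*Proof.* On $G$, the function $\log\sigma$ varies by at most $K(1+R)\eta n$ along each segment $[X_i,X_{i+1}]$. Fix $i$ and $u\in[0,1]$. By (4), on $G$, the point $(1-u)X_i+uX_{i+1}$ almost surely lies where its own density is at most $e^{\beta'}\sigma$. Its law given $G$ is therefore at most $2e^{\beta'}\sigma$. It follows that the polygon $X_0X_1\cdots X_J$, conditioned on $G$, has a traffic measure $m_1\le2J\eta\sqrt n\,e^{\beta'}\sigma$ of total mass at most $L$.

The law of $X_0$ given $G$ is at most $2p_g$. By (3),

$$\big|\mathbb E[D(X_0)\mid G]-\mathbb E_{p_g}D\big|\le4\,\mathbb E_{p_g}\|\nabla D\|,$$

and likewise at the other endpoint. Thus Lemma 2(a) applies to $m=m_1+4(p_g+p_d)$. This measure has mass at most $L+8$, and $\int m^2/\sigma\le4JL\eta\sqrt n\,e^{\beta'}+64Kn$. □

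## 4 Independent Coordinates

We begin with a setting that reduces to one dimension. Fix densities $\mu,\nu$ on $\mathbb R$ that satisfy Assumption 1, and let $r_t$ denote their interpolates under the independent coupling. For a distribution $q$ on $\mathbb R$, define

$$\mathcal I(q)=\inf_{0\le t\le1}\mathrm{KL}(q\|r_t).$$

Let $\ell(\alpha)$ be the infimum of the $W_2$-lengths of continuous curves from $\mu$ to $\nu$ that stay in $\{\mathcal I\le\alpha\}$. This function is non-increasing. It is finite for $\alpha\ge0$, because $(r_t)$ is such a curve.

**Theorem 1. *The loss at exponential weights:*** *Let $p_g=\mu^{\otimes n}$, $p_d=\nu^{\otimes n}$ and $\sigma=\sigma_{\rm GP}$. If $n^{-1}\log\lambda\to\alpha\in(0,\infty)$, then*

$$\ell(\alpha+)\le\liminf_{n\to\infty}\frac{V_\lambda}{\sqrt n}\le\limsup_{n\to\infty}\frac{V_\lambda}{\sqrt n}\le\ell(\alpha-).$$

*In particular, $V_\lambda/\sqrt n\to\ell(\alpha)$ for all but countably many $\alpha$. The first inequality also holds for $\alpha=0$.*

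*Proof.* Note that $\rho_t=r_t^{\otimes n}$.

*Upper bound.* Fix $0<\alpha'<\alpha$ and $\varepsilon\in(0,1)$. Take a curve in $\{\mathcal I\le\alpha'\}$ of length at most $\ell(\alpha')+\varepsilon$. Choose successive points $\mu=\pi_0,\dots,\pi_J=\nu$ on it, at distances at most $\varepsilon$. Their second moments are bounded independently of $\varepsilon$. Choose $t_i$ with $\mathrm{KL}(\pi_i\|r_{t_i})<\alpha'+\varepsilon/2$.

Set $q_i=\pi_i^{\otimes n}$, and couple consecutive laws optimally in each coordinate. By the law of large numbers and the last inequality of Lemma 4, the conditions of Lemma 5 hold with probability tending to one, with

$$\eta=2\varepsilon,\qquad L=(\ell(\alpha')+2\varepsilon)\sqrt n,\qquad\beta=(\alpha'+\varepsilon)n,$$

and with $R$ independent of $\varepsilon$. For small $\varepsilon$, we have $\beta'/n<\alpha$, so $\limsup V_\lambda/\sqrt n\le\ell(\alpha')+2\varepsilon$. Let $\varepsilon\to0$ and then $\alpha'\uparrow\alpha$.

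*Lower bound.* We may pass to a subsequence on which $V_\lambda/\sqrt n$ tends to its lower limit $\ell_*$, and assume that $\ell_*<\infty$. Apply Lemma 3 with $\bar V=V_\lambda+1$, so that $J\le(\ell_*+o(1))\sqrt n$.

For $1\le i\le J$, draw a label $\tau_i$ from the conditional law of the interpolation time, given that the interpolate equals $Z_i$. Then

$$\mathbb P(Z_i\in A,\ \tau_i\in S)\le M\int_S\rho_t(A)\,\mathrm dt.$$

Divide $[0,1]$ into $n$ equal intervals, and condition on the most likely sequence of intervals containing the labels. This event has probability at least $n^{-J}=e^{-o(n)}$. Let $q_i$ be the conditional law of $Z_i$, and let $t_i$ be a point of its interval.

By (2), $W_2(q_0,p_g)$ and $W_2(q_{J+1},p_d)$ are $o(\sqrt n)$. Consecutive points are still within distance one, so all the $q_i$ have second moments $O(n)$. Lemma 4 gives

$$q_i(x)\le Mn^Je^{C(1+\|x\|^2/n)}\rho_{t_i}(x).$$

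Hence $\mathrm{KL}(q_i\|\rho_{t_i})\le\alpha n+o(n)$, uniformly over $1\le i\le J$.

Let $\bar q$ denote the average of the $n$ coordinate marginals of $q$. Superadditivity and convexity of relative entropy give $n\,\mathrm{KL}(\bar q\|r_t)\le\mathrm{KL}(q\|\rho_t)$. Projecting a coupling onto a random coordinate gives $nW_2^2(\bar q,\bar q')\le W_2^2(q,q')$. The geodesic polygon through $\mu,\bar q_1,\dots,\bar q_J,\nu$ therefore has length at most $\ell_*+o(1)$. Its sides have length $o(1)$, and $\mathcal I\le\alpha+o(1)$ at its vertices.

On each side, take the endpoint with smaller entropy, together with its time $t$. By (4), the entropy along the side is no smaller than at that endpoint. By Lemma 4 in dimension one, the expectation of $\log r_t$ changes by $o(1)$. Thus $\mathcal I\le\alpha+o(1)$ on the whole polygon, and $\ell(\alpha+)\le\ell_*$. □

### 4.1 Illustration Using Translated Gaussians

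**Corollary 1. *An explicit transition:*** *Fix $\theta>0$. Let $p_g=\mathcal N(0,I)$, $p_d=\mathcal N(\theta\mathbf 1,I)$ and $\sigma=\sigma_{\rm GP}$, so that $W_1=\theta\sqrt n$. Suppose that $8\log\lambda/W_1^2\to b<\infty$.*

- *If $b=0$, then $\liminf V_\lambda/\sqrt n\ge2-\sqrt2-\theta$.*
- *If $0<b\le1$, every limit point of $V_\lambda/\sqrt n$ is within $\theta$ of $2-2/\sqrt{2-b}$.*
- *If $b>1$, then $V_\lambda/\sqrt n\to\theta$.*

*Proof.* Here $\alpha=b\theta^2/8$ and $r_t=\mathcal N(t\theta,a_t^2)$, where $2a_t^2=1+(1-2t)^2$. For $b\ge1$, the straight translation stays in $\{\mathcal I\le\alpha\}$, so $\ell(\alpha)=\theta$.

Let $b\le1$, and choose $t_*\le1/2$ such that $a_{t_*}=a_*:=(2-b)^{-1/2}$. Follow $r_t$ up to $t_*$, translate to $r_{1-t_*}$, and follow $r_t$ again. During the translation,

$$\mathcal I\le\frac{\theta^2(1-2t_*)^2}{8a_*^2}=\alpha.$$

Adding the changes in mean and standard deviation gives $\ell(\alpha)\le2(1-a_*)+\theta$.

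Conversely, every admissible curve contains a distribution with mean $\theta/2$. Let $a$ be its standard deviation. Gaussians maximize entropy at a given variance, and $\frac{x^2-1}2-\log x\ge\frac{(x-1)^2}2$. Hence, for some $t$,

$$\frac{\theta^2(1-2t)^2}{8a_t^2}+\frac12\Big(\frac a{a_t}-1\Big)^2\le\frac{b\theta^2}8.$$

This forces $a_t\le a_*$ and $a\le a_*+\theta/2$. The standard deviation is 1-Lipschitz in $W_2$, so $\ell(\alpha)\ge2(1-a_*)-\theta$. Both bounds are continuous in $b$, and Theorem 1 applies. □

## 5 General Log-concave Distributions

We now allow dependent coordinates and any regular penalty distribution. Let $T=\nabla\varphi$ be the Brenier map from $p_g$ to $p_d$, and put $F_s(x)=(1-s)x+sT(x)$. Then $\gamma_s$ is the law of $F_s(X)$ for $X\sim p_g$.

If $\gamma_s$ had substantial fine-scale structure, a small perturbation could raise its entropy by order $n$ and pass below the barrier (1). The bounds (6) alone do not exclude such structure. The following lemma does.

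**Lemma 6. *Entropy near the transport path:*** *Under Assumption 1, for all $s\in[0,1]$, $\zeta\in(0,1]$ and densities $q$,*

$$h(q)\le h(\gamma_s)+C\zeta n+\zeta^{-1}\sqrt n\,W_2(q,\gamma_s).$$

The proof is given in Appendix B.

**Theorem 2. *The critical penalty weight:*** *Let Assumptions 1 and 2 hold, and let $B$ be the barrier (1). There are constants $c,C>0$, depending only on $K$, such that the following hold for both the one-sided and the two-sided penalty.*

*(i) If $\log\lambda\ge B+Cn^{2/3}$, then $W_1\le V_\lambda\le W_1+C\sqrt{\log n}$.*

*(ii) If $\log\lambda\le B-\varepsilon n$, where $Cn^{-1/12}\le\varepsilon\le1$, then $V_\lambda\ge W_1+c\varepsilon^4\sqrt n$.*

*Proof.* By Lemma 1, it suffices to treat the one-sided penalty. Note that $W_1\le W_2\le C\sqrt n$.

*Part (i).* The change-of-variables formula gives

$$\log\frac{\gamma_s}{\sigma}(F_s(X))=-U_g(X)-\log\det\nabla F_s(X)-\log\sigma(F_s(X)). \tag{9}$$

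The mean of this variable is at most $B$. The first and third terms have variance at most $Cn$, by (3), (6), Lemma 4 and Assumption 2. The second has variance at most $4n$, by (7).

Take $J=\lceil n^{1/3}\rceil$ and $X_i=F_{i/J}(X)$. Consecutive points are optimally coupled. By Chebyshev's inequality and a union bound, with probability at least $3/4$, the variable (9) is at most $B+C\sqrt{Jn}$ at every $s=i/J$.

The function $\|T(x)-x\|$ is $C$-Lipschitz and has mean at most $W_2$. Hence, with probability at least $3/4$,

$$\|T(X)-X\|\le W_2+C,\qquad \|X\|+\|T(X)\|\le C\sqrt n.$$

Lemma 5 now applies with $R=C$, $\eta=C/J$, $L=W_2+C$ and $\beta'\le B+Cn^{2/3}$. Since $B\ge0$, a large enough constant in the hypothesis gives $V_\lambda\le W_2+C$.

It remains to compare the two distances. Condition a $W_1$-optimal coupling on its points being within $W_1+1$ of each other. This event has probability at least $1/(W_1+1)$. By (2),

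$$W_2\le W_1+1+2\sqrt{2\log(W_1+1)},$$

which completes the proof of (i).

*Part (ii).* We show that, for $n^{-1/3}\le\delta\le1$,

$$V_\lambda\le W_2+\delta\sqrt n\quad\Longrightarrow\quad B\le\log\lambda+C_1\delta^{1/4}n, \tag{10}$$

where $C_1\ge1$ depends only on $K$. Taking $\delta=(\varepsilon/2C_1)^4$ then proves (ii).

Fix $s$, and apply Lemma 3 with $\bar V=W_2+\delta\sqrt n$. If $J\ge1$, let $q$ be the law of $Z_i$, where $1\le i\le J$ and $|i-sJ|\le1$. By (2), with $\Delta=C\delta\sqrt n$,

$$W_2(p_g,q)\le sW_2+\Delta,\qquad W_2(q,p_d)\le(1-s)W_2+\Delta,\qquad \mathrm{KL}(q\|\sigma)\le\log\lambda+C\log n. \tag{11}$$

If $J=0$, then $W_2\le C\sqrt{\log n}$. In this case $q=p_g$ satisfies (11), because $\mathrm{KL}(p_g\|\sigma)\le\log\int p_g^2/\sigma\le\log(Kn)$.

We next show that $q$ is close to $\gamma_s$. Glue optimal couplings to obtain $(X,Z,Y)$ with marginals $p_g,q,p_d$. We have

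$$(1-s)\|Z-X\|^2+s\|Z-Y\|^2=s(1-s)\|X-Y\|^2+\|Z-(1-s)X-sY\|^2. \tag{12}$$

Taking expectations, and using (11) and $\mathbb E\|X-Y\|^2\ge W_2^2$, gives

$$\mathbb E\|Z-(1-s)X-sY\|^2\le W_2\Delta+\Delta^2\le C\delta n.$$

By (6), the convex conjugate $\varphi^*$ is $K^{-1/2}$-strongly convex. Therefore

$$K^{-1/2}\,\mathbb E\|Y-T(X)\|^2\le2\,\mathbb E\big[\varphi(X)+\varphi^*(Y)-\langle X,Y\rangle\big]=\mathbb E\|X-Y\|^2-W_2^2.$$

The right-hand side is at most $(W_2+2\Delta)^2-W_2^2\le C\delta n$. Combining the two estimates yields $W_2(q,\gamma_s)\le C\sqrt{\delta n}$.

Lemma 6 with $\zeta=\delta^{1/4}$ now gives $h(q)\le h(\gamma_s)+C\delta^{1/4}n$. Both $q$ and $\gamma_s$ have second moments at most $Cn$, so Assumption 2 and the Cauchy-Schwarz inequality give

$$|\mathbb E_q\log\sigma-\mathbb E_{\gamma_s}\log\sigma|\le C\delta^{1/2}n.$$

Consequently, $\mathrm{KL}(\gamma_s\|\sigma)\le\mathrm{KL}(q\|\sigma)+C\delta^{1/4}n$. Using (11) and taking the supremum over $s$ proves (10). □

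The barrier of WGAN-GP is not always of order $n$. For concentric isotropic Gaussians, each $\gamma_s$ equals some $\rho_t$, and Lemma 4 gives $B=O(\log n)$. The next section gives a simple condition under which it is large.

## 6 Singular Distributions and Minibatches

The output of a 1-Lipschitz network with standard Gaussian input is concentrated, although it may have no density and need not be log-concave. Lemma 3 still applies. Write $\mathrm{sd}(p)=(\mathrm{tr}\,\mathrm{Cov}(p))^{1/2}$ for the spread of $p$. This quantity is 1-Lipschitz in $W_2$.

**Theorem 3. *Overestimation without densities:*** *There is a universal constant $C_0$ with the following property. Let $p_g,p_d$ be concentrated, with $\mathrm{sd}(p_g)=\mathrm{sd}(p_d)=a$, and let $\sigma=\sigma_{\rm GP}$. If*

$$C_0\sqrt{\log(\lambda n)}\le W_2\le a/10,$$

*then $V_\lambda\ge1.1\,W_2\ge1.1\,W_1$.*

*Proof.* Constants in this proof are universal. Write $W=W_2$, and note that $a\le\sqrt n$. Suppose that $V_\lambda\le\bar V=1.1W$, and apply Lemma 3. For large $C_0$, Equation (2) rules out $J=0$.

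Label the point $Z_{\lceil J/2\rceil}$ with a triple $(X,Y,\tau)$, drawn from the conditional law of the two samples and the interpolation time given the interpolate. Condition on the most likely of $n$ equal intervals for $\tau$, and let $t$ lie in that interval. The pair $(X,Y)$ now has law at most $nM\,p_g\otimes p_d$. The endpoints of the chain have laws at most $nQp_g$ and $nQp_d$.

The map $(x,y)\mapsto(1-t)x+ty$ is 1-Lipschitz, and $|\tau-t|\le1/n$. By (2), the law of the labeled point is within $C\sqrt{\log(\lambda n)}$ of $\rho_t$ in $W_2$. The point itself is within $\bar V/2+2$ of both endpoints. For large $C_0$, it follows that

$$W_2(p_g,\rho_t)\le0.56\,W,\qquad W_2(\rho_t,p_d)\le0.56\,W. \tag{13}$$

By symmetry, assume that $t\le1/2$. We derive two incompatible bounds on $\mathrm{sd}(\rho_t)$.

First, independent samples from $p_g$ and $p_d$ have mean squared distance at most $2a^2+W^2\le2.01a^2$. Hence $0.44W\le W_2(p_g,\rho_t)\le ta\sqrt{2.01}$, which gives $t\ge0.31W/a$. Since $t(1-t)$ increases on $[0,1/2]$ and $W/a\le0.1$,

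$$\mathrm{sd}(\rho_t)=a\sqrt{1-2t(1-t)}\le a-at(1-t)\le a-0.30\,W.$$

Second, glue optimal couplings in (13) to obtain $(X',Z',Y')$, and put $S=(X'+Y')/2$. Equation (12) with $s=1/2$ gives $\mathbb E\|Z'-S\|^2\le(0.56^2-0.25)W^2\le(0.253W)^2$. The parallelogram law gives $\mathrm{sd}(S)^2\ge a^2-(0.56W)^2$, so $\mathrm{sd}(S)\ge a-0.032W$. Thus $\mathrm{sd}(\rho_t)\ge a-0.285W$, a contradiction. □

In particular, let Assumption 1 hold, with equal spreads $a$ and $W_2\le a/10$. Comparing Theorem 3 with Theorem 2(i) shows that the barrier of WGAN-GP satisfies $B\ge cW_2^2-Cn^{2/3}$.

### 6.1 Practical Considerations

A natural attempt at a remedy is to match real and generated samples within a minibatch before interpolating.

**Corollary 2. *Minibatch pairing:*** *Draw $N$ samples from each of $p_g$ and $p_d$, all independently. Select one generated sample and one real sample by any rule, and let $\sigma$ be the law of a uniform point on the segment between them. The loss with this $\sigma$ and weight $\lambda$ is at least the WGAN-GP loss with weight $N^2\lambda$.*

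*Proof.* Summing over the $N^2$ possible pairs gives $\sigma\le N^2\sigma_{\rm GP}$. Substitute this bound into Equation (8). □

All our lower bounds for WGAN-GP therefore hold for such rules, including minibatch optimal transport, with $\lambda$ replaced by $N^2\lambda$.

## 7 Conclusion and Discussion

We determined, up to a factor $e^{o(n)}$, the weight at which a regular gradient penalty recovers the Wasserstein distance between well-conditioned log-concave distributions. The exponent is the largest relative entropy of the optimal transport path with respect to the penalty distribution. For WGAN-GP, it is of order $n$ even for two translated Gaussians at distance of order $\sqrt n$. The resulting bias belongs to the population objective, so it remains with unlimited data and an exactly optimized discriminator.

**Future Scope:** Our theorems concern the optimal value. They do not describe the gradient passed to the generator, or discriminators restricted to a particular architecture. The exact loss below the threshold remains open for dependent coordinates, as does the true width of the transition. Distributions with well-separated modes fall outside our assumptions. It would also be useful to know whether adapting $\sigma$ over several rounds can remove the barrier at polynomial cost.

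## Appendix A. Proofs for Section 3

### A.1 Two-sided Penalty

The two-sided value is clearly at most $V_\lambda$. For the converse, fix a discriminator $D$, and first assume that $\sigma$ has a density. Choose a cube that carries all but $\varepsilon$ of the mass of $\sigma$. Divide it into small cubes $P$, on each of which $\nabla D$ is within $\varepsilon$ of a constant vector $g_P$.

If $\|g_P\|<1$, choose a unit vector $e\perp g_P$, and define on $P$

$$u_k(x)=\min\Big\{\sqrt{1-\|g_P\|^2}\ \mathrm{dist}\big(\langle e,x\rangle,k^{-1}\mathbb Z\big),\ \mathrm{dist}(x,\partial P)\Big\}.$$

Set $u_k=0$ elsewhere. This function is 1-Lipschitz and bounded by $1/k$. In each modified cube, $\|g_P+\nabla u_k\|=1$ at almost every point farther than $1/k$ from the boundary.

Mollify $D+u_k$. Let the mollification scale tend to zero, then $k\to\infty$, and then $\varepsilon\to0$. All gradients are uniformly bounded, so the two-sided objective tends to the one-sided objective of $D$.

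For general $\sigma$, apply this construction after convolving $p_g$, $p_d$ and $\sigma$ with $\mathcal N(0,\eta^2I)$. The smoothed two-sided objective of a function is an average of the original two-sided objectives of its translates. It is therefore at most the original two-sided value. As $\eta\to0$, the smoothed one-sided objective of $D$ tends to the original one. □

### A.2 Traffic Formulation

Part (a) follows by integrating the inequality $wy-\lambda(y-1)_+^2\le w+w^2/(4\lambda)$, with $y=\|\nabla D\|$.

For part (b), define the convex functional $\mathcal P(\xi)=\lambda\int(\|\xi\|-1)_+^2\,\mathrm d\sigma$ on $L^2(\sigma;\mathbb R^n)$. If $\nabla D=0$ holds $\sigma$-almost everywhere, then scaling $D$ and using $V_\lambda<\infty$ shows that $\mathbb E_{p_d}D=\mathbb E_{p_g}D$. Hence $\nabla D\mapsto\mathbb E_{p_d}D-\mathbb E_{p_g}D$ is a well-defined linear functional on the subspace of gradients, and it is dominated by $V_\lambda+\mathcal P$.

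The Hahn-Banach theorem extends it to $L^2$ with the same domination. The extension is bounded on the unit ball, so it is represented by a field $v$. Thus $\mathrm{div}(v\sigma)=p_g-p_d$. Testing the domination with $\xi=(1+\|v\|/2\lambda)\,v/\|v\|$, taken to be zero where $v=0$, gives $\mathcal C(\|v\|\sigma)\le V_\lambda$. Smirnov's theorem supplies a random curve whose traffic measure is at most $\|v\|\sigma$. □

### A.3 Regularity of the Interpolates

Since $\mathbb E\nabla U_g(X)=0$, we have $\|\nabla U_g(x)\|\le K\,\mathbb E\|x-X\|\le C(\sqrt n+\|x\|)$, and similarly for $U_d$. Integrating over the displacement $v=Y-X$ gives

$$\rho_t(x)=\int e^{-\Phi(v)}\mathrm dv,\qquad \Phi(v)=U_g(x-tv)+U_d(x+(1-t)v).$$

Here $\nabla^2\Phi\succeq I/2$ and $\|\nabla\Phi(0)\|\le C(\sqrt n+\|x\|)$. Let $\mathbb E_\Phi$ denote expectation under the density proportional to $e^{-\Phi}$. Integration by parts gives

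$$n=\mathbb E_\Phi\langle v,\nabla\Phi(v)\rangle\ge\mathbb E_\Phi\langle v,\nabla\Phi(0)\rangle+\tfrac12\mathbb E_\Phi\|v\|^2,$$

so $\mathbb E_\Phi\|v\|^2\le C(n+\|x\|^2)$. With $g=\nabla U_g(x-tv)+\nabla U_d(x+(1-t)v)$, differentiation under the integral gives

$$\nabla\log\rho_t(x)=-\mathbb E_\Phi\, g,\qquad\partial_t\log\rho_t(x)=\mathbb E_\Phi\langle v,g\rangle.$$

The first two inequalities of Lemma 4 follow. The third follows from the second by integrating over the times within $1/(n+\|x\|^2)$ of $t$.

The gradient bound is preserved by mixtures. The third inequality at $t=0$ and $t=1$ gives $\int(p_g^2+p_d^2)/\sigma_{\rm GP}\le Cn$. For a mixture of $p_g$ and $p_d$, the corresponding integral is at most the sum of the reciprocal weights. □

## Appendix B. Entropy Near the Transport Path

### B.1 Mean-square Regularity of the Jacobian

We first show that

$$\sum_{k=1}^n\mathbb E\|\partial_k\nabla T(X)\|^2\le Cn. \tag{14}$$

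Estimates of this type are due to Kolesnikov (2013). We include the argument for completeness.

By (6), $T$ is bi-Lipschitz, so $U_g=U_d\circ T-\log\det\nabla T$ almost everywhere. Fix $e\in\mathbb R^n$, and set

$$S(x)=\nabla T(x)^{-1/2}\,\nabla T(x+e)\,\nabla T(x)^{-1/2}.$$

Convexity of $U_d$ gives

$$U_g(x+e)-U_g(x)\ge\big\langle\nabla U_d(T(x)),\,T(x+e)-T(x)\big\rangle-\log\det S(x).$$

Take expectations under $p_g$. The left-hand side has mean at most $K\|e\|^2/2$. For the inner product, integrate by parts under $p_d$, using the Lipschitz field $y\mapsto T(T^{-1}(y)+e)-y$. Its divergence at $T(x)$ is $\mathrm{tr}(S(x)-I)$. The spectrum of $S$ lies in $[1/K,K]$, and so

$$\tfrac K2\|e\|^2\ge\mathbb E\big[\mathrm{tr}(S-I)-\log\det S\big]\ge c\,\mathbb E\|\nabla T(X+e)-\nabla T(X)\|^2.$$

The difference quotients of $\nabla T$ are therefore bounded in $L^2(p_g)$. Hence $\nabla T$ has weak derivatives with $\mathbb E\|\partial_k\nabla T(X)\|^2\le C$ for each $k$, which proves (14).

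### B.2 Proof of Lemma 6

Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of $X\sim p_g$. Define

$$Z=F_s(X)+\zeta\xi,\qquad X'=X+\sqrt\zeta\,\xi'.$$

We claim that $h(Z)\le h(\gamma_s)+C\zeta n$. The idea is that revealing $X'$ confines $X$ to a region on which $\nabla F_s$ is nearly constant in mean square.

Write $\mathrm I(\cdot\,;\cdot)$ for mutual information. The data-processing inequality gives

$$h(Z)\le \mathrm I(X;X')+h(Z\mid X').$$

Moreover, $h(X')\le\mathbb EU_g(X')\le h(p_g)+K\zeta n/2$, so

$$\mathrm I(X;X')\le h(p_g)-\tfrac n2\log(2\pi e\zeta)+K\zeta n/2. \tag{15}$$

Given $X'$, the potential of $X$ has Hessian at least $\zeta^{-1}I$. Let $A=\nabla F_s(X)$ and $\bar A=\mathbb E[A\mid X']$. Apply (3) conditionally, first to linear functionals of $F_s(X)$ and then to the entries of $A$. Together with (14), this gives

$$\mathrm{Cov}(Z\mid X')\preceq\zeta\big(\mathbb E[A^2\mid X']+\zeta I\big),\qquad \mathbb E\|A-\bar A\|^2\le C\zeta n.$$

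Both $A$ and $\bar A$ are symmetric, with spectrum in $[K^{-1/2},K^{1/2}]$, and

$$\mathbb E[A^2\mid X']=\bar A^2+\mathbb E[(A-\bar A)^2\mid X'].$$

For $P\succeq0$, we have $\log\det(\bar A^2+P)\le2\log\det\bar A+K\,\mathrm{tr}P$. The Gaussian bound on entropy therefore yields

$$h(Z\mid X')\le\tfrac n2\log(2\pi e\zeta)+\mathbb E\log\det\bar A+C\zeta n. \tag{16}$$

Expand $\log\det$ to second order about $\bar A$. The linear term has conditional mean zero, and the Hessian has norm at most $K$ on this set of matrices. Hence $\mathbb E\log\det\bar A\le\mathbb E\log\det A+C\zeta n$. Since $h(\gamma_s)=h(p_g)+\mathbb E\log\det A$, adding (15) and (16) proves the claim.

Finally, let $q^\zeta$ and $\gamma_s^\zeta$ be the convolutions of $q$ and $\gamma_s$ with $\mathcal N(0,\zeta^2I)$. Convolution does not decrease entropy or increase $W_2$. Also, $\nabla\log\gamma_s^\zeta(Z)=-\mathbb E[\xi\mid Z]/\zeta$ has mean squared norm at most $n/\zeta^2$. By (5) and the claim,

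$$h(q)\le h(q^\zeta)\le h(\gamma_s^\zeta)+\zeta^{-1}\sqrt n\,W_2(q,\gamma_s)\le h(\gamma_s)+C\zeta n+\zeta^{-1}\sqrt n\,W_2(q,\gamma_s).\qquad\square$$
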